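# The Cost of Bounding Diagnostic Probabilities When the Estimate Is Already Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Search among the hypotheses of a diagnostic belief net yields both an estimate of each disease probability and bounds on it. In Henrion's experiments with TopN, the estimates were accurate while the bounds were sometimes vacuous. We ask whether this gap can be closed when cases are drawn from the network itself. For BN2O networks with $n$ diseases of bounded total prior odds, the answer depends on the *negative* findings. Let $e^{-\kappa}$ be the probability that the patient's true diseases are present, given the negative findings alone. However many findings are positive, narrow bounds can be obtained on most cases from $n^{(1+o(1))\kappa/\ln\kappa}$ hypotheses by deterministic search, or from $\mathrm{poly}(n)\,e^{\kappa}$ hypotheses by randomized search. Both exponents are optimal, including their leading constants, among methods that rely on positive influence and negative product synergy. This is so even on cases where one hypothesis already gives an accurate estimate. Under a published hardness assumption on sparse principal components, no polynomial-time method of any kind closes the gap.

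## 1 INTRODUCTION

The TopN algorithm (Henrion, 1991) examines some of the possible combinations of diseases and reports two things. One is a "best" estimate, obtained by normalizing over the hypotheses examined. The other is a pair of bounds that allow for all the remaining hypotheses. On twelve test cases for QMR-BN, the estimates had a standard error of about one percent, but the maximum probability bound averaged 0.31 and reached 1. Henrion suggested that the examined hypotheses might be representative of the others.

This raises a question that worst-case complexity does not answer. Suppose that the network is correct and the patients are drawn from it. *Must it cost more to bound the probabilities than to estimate them, and if so, how much more?* An estimate is allowed to be wrong on rare cases. A bound may be wide on rare cases, but it must be valid on all of them. Complexity theorists know this as the distinction between heuristic and errorless algorithms (Bogdanov & Trevisan, 2006).

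The closest earlier work is Poole's (1993) average-case analysis of search in networks with extreme probabilities. His error bounds compare the unexplored prior mass with the probability of the evidence, so they deteriorate as findings accumulate. Quickscore (Heckerman, 1989) is exact, but exponential in the number of positive findings. The sampling guarantee of Dagum and Luby (1997) is in general exponential in the number of observations. Kearns and Saul (1998) obtain narrow bounds when links are weak. The variational bounds of Jaakkola and Jordan (1999) apply to any BN2O network, without a guarantee of width. They also point out that one cannot assume the posterior to cut off after a given number of diseases. Negative findings are usually regarded as harmless, since they can be absorbed into the priors.

We find that on typical cases the negative findings set the price of a bound. Table 1 summarizes the results. I know of no earlier upper or lower bounds in terms of $\kappa$.

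Table 1: Hypotheses evaluated on most cases, at fixed accuracy and bounded total prior odds

| Task | Sufficient | Necessary on some networks, for qualitative methods |
| --- | --- | --- |
| Estimate | $n^{O(1)}$, whatever the findings | |
| Bound, deterministic | $n^{(1+o(1))\kappa/\ln\kappa}$ | $n^{(1-o(1))\kappa/\ln\kappa}$ |
| Bound, randomized | $\mathrm{poly}(n)\,e^{\kappa}$ | $e^{(1-o(1))\kappa}$ |

Several tools are borrowed. The anchored bound of Section 4 rests on an inequality of Nemhauser, Wolsey and Fisher (1978). Inequalities of this kind were used for variational inference by Djolonga and Krause (2014), and for sampling proposals by Gotovos et al. (2018). The randomized search is a branching version of Knuth's (1975) tree estimator (see also Purdom, 1978). Hiding a set inside a symmetric submodular function goes back to Nemhauser and Wolsey (1978). The last reduction builds on the link between negative spikes and sparse regression found by Buhai, Ding and Tiegel (2024) and Kelner et al. (2024).

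After fixing notation, I describe what typical cases look like, and derive the deterministic and randomized methods. I then construct networks on which neither can be substantially improved by qualitative reasoning. Finally, I consider methods that use the numerical form of the noisy OR.

## 2 NETWORKS AND NOTATION

A BN2O network has a set $\Delta$ of $n$ independent diseases, with priors $p_d$ and odds $o_d=p_d/(1-p_d)$. Put $\lambda=\sum_d o_d$. A *hypothesis* $s\subseteq\Delta$ asserts that exactly the diseases in $s$ are present. Findings are conditionally independent. Finding $f$ has leak $\ell_f\in(0,1)$ and links $q_{df}$, and is negative with probability $(1-\ell_f)\prod_{d\in s}(1-q_{df})$.

A *case* $F$ consists of positive findings $F^+$ and negative findings $F^-$. Define

$$L(s)=P(F^+\mid s),\qquad c_d=-\sum_{f\in F^-}\ln(1-q_{df}),\qquad \hat o_d=o_de^{-c_d},\qquad \pi_d=\frac{\hat o_d}{1+\hat o_d}.$$

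Thus $\pi_d$ is the probability of $d$ given $F^-$. Diseases with $c_d=\infty$ are ruled out and discarded. The *relative probability* of a hypothesis is

$$R(s)=\frac{P(s\mid F)}{P(\varnothing\mid F)}=\frac{L(s)}{L(\varnothing)}\prod_{d\in s}\hat o_d. \qquad [1]$$

For an event $E$, that is, a set of hypotheses, write $R[E]=\sum_{s\in E}R(s)$. Let $Z$ be the sum over all hypotheses. We write $s+d$ for $s\cup\{d\}$. The marginal explanatory power of $d\notin s$ is $\mathrm{MEP}(d,s)=R(s+d)/R(s)$.

**Definition 1 (admissible):** A function $L$ with values in $(0,1]$ is *admissible* if it is nondecreasing and $\ln L$ is submodular.

These are the assumptions of positive influence and negative product synergy that define Henrion's class BN2NPS, applied to the positive findings. Noisy ORs satisfy them. They imply declining MEP: for disjoint $a,t,x$,

$$\frac{R(a\cup t\cup x)}{R(a\cup t)}\le\frac{R(a\cup x)}{R(a)}. \qquad [2]$$

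**Definition 2 (bounding method):** A *bounding method* returns an interval for each disease. On every case, the intervals must contain the posterior probabilities with probability at least 0.9 over the method's own coin tosses. A deterministic method must always be right. The method is *qualitative* if it is given the numbers $o_d$ and $c_d$, learns about $L$ only by evaluating it at hypotheses of its choice, and is valid for every admissible $L$.

TopN is deterministic and qualitative. We measure cost by the number of evaluations of $L$, each of which takes polynomial time in a BN2O network.

**Definition 3 (surprise):** The *surprise* of a set $a$ is $\kappa(a)=\sum_{d\in a}\ln(1/\pi_d)$.

We also need three measures of how much can be gained by extending $a$:

$$\rho(a)=\sum_{s\supseteq a}\frac{R(s)}{R(a)},\qquad U(a)=\prod_{d\notin a}[1+\mathrm{MEP}(d,a)],\qquad M(a)=\sum_{d\notin a}\mathrm{MEP}(d,a).$$

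By [2], $\rho(a)\le U(a)\le e^{M(a)}$. The first inequality is Henrion's bound UB1.

## 3 TYPICAL CASES

Fix the set of findings to be examined. Draw the *true hypothesis* from the prior, and draw the findings given that hypothesis. Statements about a fraction of the cases refer to this distribution.

The accuracy of the best estimate has a simple explanation, in the spirit of Poole (1993). We record it for comparison.

**Theorem 1 (the estimate):** Suppose a search examines all hypotheses with at most $j$ diseases. Outside a fraction $\lambda^{j+1}/(\varepsilon\,(j+1)!)$ of the cases, its best estimate of every event is within $\varepsilon$ of the posterior.

**Proof:** The error is at most the posterior mass of the hypotheses with more than $j$ diseases. The expectation of this mass is their prior mass, which is at most $\lambda^{j+1}/(j+1)!$. Apply Markov's inequality. QED.

So the unexamined hypotheses need not be representative. They usually have little mass, and the difficulty is to establish this for the case in hand.

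Let $\mathcal H$ be the entropy of the prior, and put

$$W=\sum_d p_d\sum_f(1-\ell_f)(1-q_{df})\ln\frac1{1-q_{df}},$$

where a link equal to 1 contributes zero. This measures the expected weight of the findings that a patient's diseases fail to produce. It is at most $\sum_d p_d\sum_f q_{df}$.

**Lemma 1 (the truth is hard to extend):** The true hypothesis $a$ satisfies

$$\mathbb E[M(a)\mid a]\le\lambda,\qquad \mathbb E[\kappa(a)+\ln U(a)]\le\mathcal H+W.$$

**Proof:** We have $\mathrm{MEP}(d,a)=o_d\,P(F\mid a+d)/P(F\mid a)$. When $F$ is drawn given $a$, the likelihood ratio has expectation at most 1. This proves the first claim. By Jensen's inequality it also gives $\mathbb E\ln U(a)\le-\sum_d(1-p_d)\ln(1-p_d)$.

Next, $\ln(1/\pi_d)\le c_d+\ln(1/p_d)$. If $d\in a$, then $f$ is negative with probability at most $(1-\ell_f)(1-q_{df})$. Hence $\mathbb E\,\kappa(a)\le W-\sum_dp_d\ln p_d$. Add the two estimates. QED.

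## 4 ANCHORED BOUNDS

UB1 at a hypothesis $a$ controls only the extensions of $a$. Positive influence lets us use $a$ as an *anchor* for all other hypotheses as well, at the price of a factor $e^{\kappa(a)}$.

**Theorem 2 (anchored bound):** For any admissible $L$, any $a$, and any integer $j\ge2M(a)$,

$$R[\{s:|s\setminus a|\ge j\}]\le2R(a)\,e^{\kappa(a)}\,\frac{M(a)^j}{j!}. \qquad [3]$$

**Proof:** Write $s=b\cup t$, with $b\subseteq a$ and $t$ disjoint from $a$. Since $L(b\cup t)\le L(a\cup t)$,

$$\sum_{b\subseteq a}R(b\cup t)\le R(a\cup t)\prod_{d\in a}(1+1/\hat o_d)=R(a\cup t)\,e^{\kappa(a)}.$$

By [2], $R(a\cup t)\le R(a)\prod_{d\in t}\mathrm{MEP}(d,a)$. These products sum to at most $M(a)^i/i!$ over the sets $t$ of size $i$. From $i=j$ onward, each such bound is at most half the preceding one. QED.

This is a cutoff on the number of diseases that can be checked during the search.

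**Corollary 1 (deterministic search):** Fix $\varepsilon,\delta>0$ and an upper bound on $\lambda$. There is a deterministic qualitative method that returns intervals of width at most $\varepsilon$. On a fraction $1-\delta$ of the cases it evaluates at most $(n+1)^{J(\kappa)}$ hypotheses. Here $\kappa$ is the surprise of the true hypothesis, and $J$ is a fixed nondecreasing function with $J(\kappa)\sim\kappa/\ln\kappa$ as $\kappa\to\infty$.

**Proof:** For $J=1,2,\dots$, evaluate all hypotheses of size at most $J$. Let $Z_J$ be their total relative probability. For each $a$ with $|a|<J$, put $j=J+1-|a|$. If $j\ge2M(a)$, then [3] bounds the unexamined mass. Stop when one such bound $X$ is at most $\varepsilon Z_J$, or when all hypotheses have been examined, in which case take $X=0$.

If the examined hypotheses containing $d$ have mass $R_J$, the posterior of $d$ lies between $R_J/(Z_J+X)$ and $(R_J+X)/(Z_J+X)$. This interval has width at most $\varepsilon$.

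By Lemma 1 and Markov's inequality, the true $a$ has $|a|\le B$ and $M(a)\le B$ on a fraction $1-\delta$ of the cases, where $B=2\lambda/\delta$. Since $Z_J\ge R(a)$, the search has stopped once $j\ge\max(2,2B)$ and $j!/B^j\ge2e^\kappa/\varepsilon$. Stirling's formula gives the claim. QED.

## 5 RANDOMIZED SEARCH

Coin tosses allow a much smaller search. Fix an anchor $a$ and an order on the diseases. Arrange the subsets $t$ of $\Delta\setminus a$ in a tree, in which the children of $t$ are the sets $t+d$ with $d$ later than every member of $t$.

A *trial* starts with one particle at $\varnothing$. Each particle, at node $t$ say, does two things independently.

1. At each child $t+d$ it creates a Poisson number of new particles, with mean $\mathrm{MEP}(d,a\cup t)$.
2. It draws $b\subseteq a$, including each $d\in a$ independently with probability $\pi_d$. It credits the weight $L(b\cup t)/L(a\cup t)\le1$ to the hypothesis $b\cup t$.

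Let $Y_E$ be the total weight credited to hypotheses in $E$. Tree estimators can have enormous variance, but declining MEP prevents this.

**Lemma 2 (moments of a trial):** A trial contains $\rho(a)$ particles in expectation. With $y=e^{-\kappa(a)}Z/R(a)$, every event $E$ satisfies

$$\mathbb E\,Y_E=y\,P(E\mid F),\qquad \operatorname{Var}Y_E\le(n+1)\,e^{\kappa(a)}y^2.$$

**Proof:** The expected number of particles at $t$ is the product of the MEPs along its path, namely $r(t)=R(a\cup t)/R(a)$. These numbers sum to $\rho(a)$. The set $b$ is drawn with probability $e^{-\kappa(a)}\prod_{d\in a\setminus b}\hat o_d^{-1}$. By [1], the expected credit to $s=b\cup t$ is therefore $e^{-\kappa(a)}R(s)/R(a)$. This gives the mean.

Let $w_t$ be the credit to $E$ from one particle at $t$. Let $V_t$ be the credit from that particle together with its descendants, and put $v_t=\mathbb EV_t$. By [2], the expected size of this family is at most $\rho(a)$. Hence $v_t\le\rho(a)$.

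The variance formula for compound Poisson sums gives

$$\operatorname{Var}V_t=\operatorname{Var}w_t+\sum_{\text{children }t+d}\mathrm{MEP}(d,a\cup t)\,[\operatorname{Var}V_{t+d}+v_{t+d}^2].$$

Unrolling this recursion,

$$\operatorname{Var}Y_E=\sum_tr(t)\operatorname{Var}w_t+\sum_{t\ne\varnothing}r(t)v_t^2. \qquad [4]$$

The first sum is at most $\mathbb EY_E$, since $0\le w_t\le1$. A node $t$ has $|t|$ nonempty ancestors, counting itself, so

$$\sum_{t\neq\varnothing}r(t)v_t=\sum_t|t|\,r(t)\,\mathbb Ew_t\le n\,\mathbb EY_E.$$

Thus $\operatorname{Var}Y_E\le(n+1)\rho(a)y$. Finally, $Z\ge\rho(a)R(a)$ gives $\rho(a)\le e^{\kappa(a)}y$. QED.

The relative variance is bounded in advance, so the number of trials can be fixed without knowing anything about the posterior.

**Theorem 3 (randomized search):** For every $\varepsilon,\gamma\in(0,1)$ there is a qualitative method whose intervals have width at most $\varepsilon$ and, on every case, are all valid with probability at least $1-\gamma$. Its expected number of evaluations is

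$$O\!\left(\left[e^\lambda n+n^2\varepsilon^{-2}\ln(2n/\gamma)\right]K\right),\qquad K=\min_aU(a)\,e^{\kappa(a)}.$$

On a fraction $1-\delta$ of the cases, $K\le e^{\lambda/\delta}e^{\kappa}$, where $\kappa$ is the surprise of the true hypothesis. Also, on a fraction $1-\delta$ of the cases, $K\le e^{(\mathcal H+W)/\delta}$.

**Proof:** To find the minimizing anchor, list the sets $a$ in increasing order of surprise and compute $U(a)$ for each. Stop when $e^{\kappa(a)}$ exceeds the least value of $Ue^{\kappa}$ seen so far. Since $\sum_ae^{-\kappa(a)}=\prod_d(1+\pi_d)\le e^\lambda$, at most $e^\lambda K$ sets are processed. Each costs at most $n+1$ evaluations.

With this anchor, average $Y_E$ over $\lceil100(n+1)e^{\kappa(a)}/\varepsilon^2\rceil$ trials. By Chebyshev's inequality, the average is within $\varepsilon y/5$ of its mean with probability at least $3/4$. Take medians of $O(\ln(2n/\gamma))$ such averages, for the $n$ events "$d$ is present" and for the sure event. With probability $1-\gamma$, all the medians have this accuracy. Their ratios are then within $(2\varepsilon/5)/(1-\varepsilon/5)\le\varepsilon/2$ of the posteriors.

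A trial costs $O(n\rho(a))\le O(nU(a))$ evaluations in expectation. The bounds on $K$ follow from Lemma 1 and Markov's inequality. QED.

When $\lambda=O(1)$ we have $\mathcal H=O(\log n)$. So if $W=O(\log n)$, narrow bounds take polynomial time on any fixed fraction $1-\delta$ of the cases. There is no restriction on the number of positive findings or on the size of the leaks. For a healthy patient $\kappa=0$, so healthy patients are usually easy to certify in any network with bounded $\lambda$.

The same trials answer a worst-case question. The number $1/\rho(a)$ is the posterior probability that the diagnosis $a$ is complete, given that its diseases are present. UB1 only bounds this number from below.

**Corollary 2 (completeness of a diagnosis):** For every admissible $L$, all priors and every $a$, the probability $1/\rho(a)$ can be found to additive error $\varepsilon$, with confidence 0.9, from $O(n^2/\varepsilon^3)$ evaluations.

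**Proof:** With all weights equal to 1, equation [4] shows that the number of particles in a trial has variance at most $n\rho(a)^2$. Run $N=\lceil10n/\varepsilon^2\rceil$ trials. Output 0 as soon as the total count exceeds $N/\varepsilon$, and otherwise output $N$ divided by the count. With probability 0.9, the count of the uninterrupted trials lies within $(1\pm\varepsilon)N\rho(a)$. Either output then has error $O(\varepsilon)$. Rescale $\varepsilon$. QED.

## 6 A NETWORK WITH ROOM FOR IMPOSTORS

Why should the factor $e^\kappa$ be necessary? The true disease pays a penalty for each finding it failed to produce. An unexamined combination of other diseases might reproduce its positive findings without paying that penalty. We now build networks in which such combinations can be inserted almost anywhere.

All our examples have one disease $h$ with odds 1, and a set $u$ of other diseases with total odds $10^{-4}$. The true hypothesis is then $\{h\}$ with probability at least 0.499.

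**Definition 4 (clear case):** A case is *clear* if $R(\varnothing)\le0.01R(\{h\})$ and the hypotheses meeting $u$ have total relative probability at most $0.02R(\{h\})$.

In a clear case $P(\{h\}\mid F)\ge0.97$. Any search that examines $\{h\}$ therefore estimates every event to within 0.03.

When the truth is $\{h\}$, the second condition of Definition 4 holds with probability at least 0.98. Indeed, likelihood ratios against the truth have expectation at most 1. The expected ratio in that condition is thus at most $2(e^{10^{-4}}-1)$, and Markov's inequality applies.

**The network.** Fix $\varepsilon\in(0,1/10)$ and an integer $k\ge2$. Put $\theta=\varepsilon/(4k^2)$ and $x=e^{-\theta}$. Choose an integer $r>k$, depending only on $k$ and $\varepsilon$, such that $(r+1)x^r\le\varepsilon/5$. In this section and the next, $n=|u|$, and each member of $u$ has odds $10^{-4}/n$. There are two kinds of finding.

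- There are $m$ *weak* findings, with leak $1/2$ and link $1-x$ from every disease. Put $c=\theta m/2$, and assume $c\ge50/\varepsilon$.
- There are $m'=\lceil2c\,3^{r+1}x^r\rceil$ *strong* findings, with leak $2/3$, link $2/3$ from each member of $u$, and link 1 from $h$.

Suppose the truth is $\{h\}$. Then all strong findings are positive. Let $N^+$ and $N^-$ count the positive and negative weak findings. Every disease has $c_d=\theta N^-$.

Put $\varphi(j)=\ln(1-x^j/2)$, which is increasing and concave. For $t\subseteq u$ of size $j$,

$$\ln L(t+h)=G(j),\qquad \ln L(t)=G(j)-\mu(j),$$

where $G(j)=N^+\varphi(j+1)$ and $\mu=B+C$, with

$$B(j)=N^+\sum_{i\ge1}\frac{x^{ij}(1-x^i)}{i\,2^i},\qquad C(j)=-m'\ln(1-3^{-j-1})=m'\sum_{i\ge1}\frac{3^{-i(j+1)}}{i}.$$

Both series are nonnegative, nonincreasing and convex in $j$, and $C(j-1)\ge3C(j)$. Using $1-x^i\le i\theta$ and $3x\ge2$, we get

$$B(j)\le2c\,x^j\le m'3^{-j-1}\le C(j)\qquad(0\le j\le r). \qquad [5]$$

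Also $C(r)\le\frac32m'3^{-r-1}$. Hence $\mu(r)\le5c\,x^r+3^{-r}/2$, and

$$(r+1)\mu(r)\le\varepsilon c+1. \qquad [6]$$

Call the case *regular* if it is clear and $|N^--m/2|\le\varepsilon m/(2k)$.

**Lemma 3 (regular cases):** With probability at least 0.48, the truth is $\{h\}$ and the case is regular. Its surprise then satisfies $(1-\varepsilon)c\le\kappa\le(1+\varepsilon)c+1$.

**Proof:** Given $\{h\}$, the count $N^-$ is binomial, with mean within $\theta m/2$ of $m/2$. A violation of the condition on $N^-$ requires a deviation of at least $\varepsilon m/(4k)$ from the mean. By Chebyshev's inequality this has probability at most $4k^2/(\varepsilon^2m)=1/(2\varepsilon c)\le0.01$.

If there is no violation, then $\mu(0)\ge m'/3\ge4c$ gives

$$R(\varnothing)/R(\{h\})=e^{\theta N^--\mu(0)}\le e^{-2.9c}<0.01.$$

So the required probability is at least $0.499\times0.97$. Lastly, $\kappa=\ln(1+e^{\theta N^-})$. QED.

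Define $\eta(j)=\mu(j)$ for $j\ge r$, and extend it linearly to the left:

$$\eta(j)=\mu(r)+(r-j)[\mu(r)-\mu(r+1)]\qquad(j\le r).$$

Then $\eta$ is nonnegative, nonincreasing and convex, and $\eta\le\varepsilon c+1$ by [6]. By convexity of $\mu$, the difference $\psi=\mu-\eta$ is nonnegative and nonincreasing. It vanishes for $j\ge r$.

**Lemma 4 (impostors):** Let $\mathcal U$ be any family of nonempty subsets of $u$ that is closed under taking supersets within $u$. Put $L'(t)=L(t)e^{\psi(|t|)}$ for $t\in\mathcal U$, and $L'=L$ at all other hypotheses. Then $L'$ is admissible.

Suppose further that the case is regular and that $\mathcal U$ has $A$ members of size $k$. Under $L'$, with the same $o_d$ and $c_d$, the posterior probability of $h$ is at most $1.02/\Gamma$, where

$$\Gamma=A\,(10^4n)^{-k}\,e^{(1-4\varepsilon)c-1}. \qquad [7]$$

**Proof:** For submodularity we check the second difference of $\ln L'$ for each pair of diseases.

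Adding $h$ to $t\subseteq u$ raises $\ln L'$ by $\eta(|t|)$ if $t\in\mathcal U$, and by $\mu(|t|)$ otherwise. This gain cannot increase as $t$ grows, since both functions are nonincreasing and $\eta\le\mu$. That settles the pairs involving $h$. Pairs in $u$ with $h$ present are settled by the concavity of $G$.

There remain the four sets $t,\ t+d,\ t+e,\ t+d+e$ inside $u$. Let $j$ be the size of the largest. The second difference of $\ln L$ is at most $-\sigma$, where

$$\sigma=\mu(j-2)-2\mu(j-1)+\mu(j)\ge0.$$

There are four possibilities.

1. None of the sets is in $\mathcal U$. Nothing has changed.
2. All are in $\mathcal U$. Then $\ln L'=G-\eta$ on these sets, and $G-\eta$ is concave.
3. The set $t$ is not in $\mathcal U$, but $t+d$ or $t+e$ is. The second difference changes by at most $\psi(j)-\psi(j-1)\le0$.
4. Only $t+d+e$ is in $\mathcal U$. The second difference rises by $\psi(j)$, which is zero unless $j<r$. For $j<r$, [5] gives $\mu(j-2)\ge B(j-1)+3C(j-1)\ge2\mu(j-1)$. Hence $\sigma\ge\mu(j)\ge\psi(j)$.

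So $\ln L'$ is submodular. To prove it nondecreasing, it now suffices to check the gain of each disease when all the others are present. For $h$ this gain is at least $\eta(n)\ge0$. For a member of $u$ it is $G(n)-G(n-1)\ge0$. Also $\ln L'\le G\le0$. Thus $L'$ is admissible.

For $t\in\mathcal U$ of size $k$, equation [1] gives

$$\frac{R'(t)}{R(\{h\})}=(10^4n)^{-k}\exp\left[G(k)-G(0)-\eta(k)-(k-1)\theta N^-\right].$$

By concavity of $\varphi$ and regularity,

$$G(k)-G(0)\ge k\theta N^+\frac{x^{k+1}}{2-x^{k+1}}\ge kc\,(1-\varepsilon/k)\,(1-2(k+1)\theta)\ge kc-2\varepsilon c.$$

Moreover $(k-1)\theta N^-\le(k-1)c+\varepsilon c$ and $\eta(k)\le\varepsilon c+1$. The exponent is therefore at least $(1-4\varepsilon)c-1$.

These $A$ hypotheses lack $h$, and have total mass at least $\Gamma R(\{h\})$. The hypotheses containing $h$ are unchanged, and have mass at most $1.02R(\{h\})$. QED.

## 7 LOWER BOUNDS FOR QUALITATIVE METHODS

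Call a method *informative* if its interval for $h$ has width at most $1/2$. A single construction now gives both exponents.

**Theorem 4 (optimality):** For every $\varepsilon\in(0,1/10)$ and every sufficiently large $k$, there are two sequences of BN2O networks with $n\to\infty$ and $\lambda<1.001$. In each network, with probability at least 0.48, the truth is $\{h\}$, the case is clear, and the corresponding statement below holds.

(a) In the first sequence, $e^\kappa\ge n^k$. Any qualitative method that is informative within $Q$ evaluations, with probability at least $1/2$, has $Q\ge e^{(1-6\varepsilon)\kappa}$.

(b) In the second sequence, $\kappa$ is at least $k$ and is bounded independently of $n$. Any deterministic qualitative method that is informative within $Q$ evaluations has $Q\ge n^{(1-6\varepsilon)\kappa/\ln\kappa}$.

**Proof:** Use the network of Section 6 with

$$c=\frac{k\ln(10^4\nu)+4}{1-4\varepsilon},$$

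rounded up so that $m$ is an integer. Take $\nu=n$ for (a) and $\nu=k$ for (b). Fix a regular case.

On this case, a valid informative interval lies in $[0.47,1]$. Such an interval is invalid for any $L'$ with $\Gamma\ge10$. Note that $L'$ differs from $L$ only at members of $\mathcal U$ with fewer than $r$ diseases.

(a) Let $\mathcal U$ consist of the supersets of one uniformly random $k$-subset of $u$. Then $A=1$ and $\Gamma\ge e^3$. Under $L$, with probability at least $0.5-0.1$, the method returns an interval in $[0.47,1]$ within $Q$ evaluations.

Fix its coin tosses. Each evaluation in its run under $L$ has a different value under $L'$ with probability at most $\binom rk/\binom nk\le(r/n)^k$. Validity under every $L'$ therefore requires $0.4-Q(r/n)^k\le0.1$. So $Q\ge0.3(n/r)^k$.

For fixed $k$ and $\varepsilon$, this lower bound is of order $e^{(1-4\varepsilon)c}$. By Lemma 3, $(1-6\varepsilon)\kappa\le(1-5\varepsilon)c+1$ and $\kappa\ge(1-\varepsilon)c\ge k\ln n$. The claims follow for large $n$.

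(b) Run the method under $L$, and suppose $Q\binom rk\le\frac12\binom nk$. Call a $k$-subset of $u$ *unseen* if it lies in no evaluated subset of $u$ of size less than $r$. At least half of the $k$-subsets are unseen. Let $\mathcal U$ consist of all supersets of unseen sets.

Every evaluation made has the same value under $L'$, so the method returns the same interval. But $A\ge\frac12(n/k)^k$, which gives $\Gamma\ge e^3/2>10$. This contradicts validity. Hence $Q\ge\frac12(n/r)^k$.

Here $c$ does not depend on $n$, and $c\sim k\ln k/(1-4\varepsilon)$ as $k\to\infty$. By Lemma 3, $\kappa\ge k$ and

$$\frac{\kappa}{\ln\kappa}\le(1+o(1))\,k\,\frac{1+\varepsilon}{1-4\varepsilon}.$$

Since $(1-6\varepsilon)(1+\varepsilon)<1-4\varepsilon$, the claimed exponent is at most a fixed fraction less than 1 of $k$, once $k$ is large. The claim follows for large $n$. QED.

On clear cases $M(\{h\})\le0.02$, so the methods of Sections 4 and 5 attain their stated costs on these very cases. In (a), the factor $n^2$ in Theorem 3 is at most $e^{2\kappa/k}$. Both leading constants are therefore exact. The prior of $h$ is $1/2$, so all but at most $\ln2$ of the surprise comes from negative findings.

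Part (b) separates the three tasks sharply. One hypothesis gives an accurate estimate, and $O(n^2\ln n)$ evaluations give randomized bounds. TopN needs order $n^k$, however its search is ordered and however its qualitative bounds are improved.

## 8 METHODS THAT USE THE NUMBERS

The networks of Section 6 have few findings, and a method that reads the links can solve them. To show that the gap persists for such methods we need a complexity assumption.

**Assumption 1 (negative spike):** Let $\xi=(\xi_0,\dots,\xi_{k^2})$ have $\xi_0=-1/\sqrt{k+1}$. Let its other coordinates form a uniformly random vector with exactly $k$ nonzero entries, each $\pm1/\sqrt{k+1}$. Put $\vartheta=(k+1)/(k+2)$. No algorithm running in time polynomial in $k$ can decide, with probability $1-o(1)$, whether $\lfloor k^{7/4}\rfloor$ independent samples come from $N(0,I)$ or from $N(0,I-\vartheta\xi\xi^{\mathsf T})$.

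This is a special case of the assumption of Buhai, Ding and Tiegel (2024), who support it with low-degree and statistical query lower bounds.

**Theorem 5 (the gap in general):** Under Assumption 1, no polynomial-time bounding method for BN2O networks has the following property: for every network with $\lambda<1.001$, all its intervals have width at most $1/2$ with probability at least 0.8 over the case and the coin tosses.

In the networks of the proof, the hypotheses other than $\varnothing$ and $\{h\}$ have prior mass at most $10^{-4}$. Those two hypotheses alone give estimates within 0.01 on 99% of the cases.

**Proof:** Suppose there is such a method. Divide the samples into $\lfloor k^{1/4}\rfloor$ batches of size $N=\lfloor k^{3/2}\rfloor$. From each batch we build a network and a case. Write the $j$th sample of the batch as $(y_j,z_{j1},\dots,z_{jk^2})$.

*The network.* The diseases are $h$, with odds 1, and the $2k^2$ pairs $(i,\sigma)$ with $\sigma=\pm1$, which share total odds $10^{-4}$ equally. Put $T=2k^4+1$ and $\tau=1/(48\sqrt T)$. Sample $j$ supplies a group of $T$ findings. Each has leak $1/4$, link $1/3$ from $h$, and link

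$$1-\exp\left[-\frac{\ln(3/2)}k-\tau\sigma z_{ji}\right]$$

from $(i,\sigma)$. We clip $z_{ji}$ to $[-k,k]$, which changes nothing with probability $1-o(1)$. The bracket is then at most $-1/(3k)$. Rounding these links to polynomially many bits does not affect the estimates below.

*The case.* For group $j$, toss $T$ fair coins to mark the findings positive or negative. Reverse them all, if necessary, so that $X_j=N_j^+-N_j^-$ has the sign of $y_j$. Then $|X_j|$ is independent of the samples. By Hoeffding's inequality, $|X_j|\le k^{5/2}$ for all $j$ with probability $1-o(1)$. In that event $R(\varnothing)/R(\{h\})=\prod_j(3/2)^{N_j^-}(1/2)^{N_j^+}=o(1)$.

Run the method on this case. Say that the batch *votes* if the interval for $h$ lies in $[0.47,1]$.

*Samples from $N(0,I)$.* The $y_j$ are independent of the network. So the findings are independent fair coins, which is exactly their distribution when the truth is $\{h\}$. The case is clear with probability at least $0.98-o(1)$. The batch therefore votes with probability at least

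$$1-\frac{0.2}{0.499}-0.1-0.02-o(1)>0.45.$$

*Spiked samples.* Condition on $\xi$. Say that a hypothesis has *offset* $w$ in group $j$ if it makes each finding of that group negative with probability $e^{-w}/2$. Its log likelihood ratio against $\{h\}$ in that group is the concave function

$$g_j(w)=N_j^+\ln(2-e^{-w})-N_j^-w.$$

Taylor's theorem gives

$$w-3w^2\le\ln(2-e^{-w})\le w-w^2/2\qquad(|w|\le1/4). \qquad [8]$$

Every proper extension of $\{h\}$ has offset at least $1/(3k)$ in every group. When $|X_j|\le k^{5/2}$ and $k$ is large, [8] gives $g_j(1/(3k))\le k^{3/2}/3-k^2/27<0$. Since $g_j(0)=0$, concavity makes $g_j$ negative at all larger offsets too. Thus the hypotheses containing $h$ have total mass at most $1.001R(\{h\})$.

Now let $s^*$ consist of the $k$ diseases $(i,\operatorname{sign}\xi_i)$ with $i\ge1$ and $\xi_i\ne0$. In the absence of clipping its offset is $\tau v_j$, where $v_j=\sum_{(i,\sigma)\in s^*}\sigma z_{ji}$, and $|\tau v_j|\le1/48$. From the covariance matrix,

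$$\operatorname{Var}v_j=\frac{2k}{k+2},\qquad \operatorname{Cov}(v_j,y_j)=\frac k{k+2},\qquad \operatorname{Var}y_j\le1.$$

Hence $\mathbb E[v_j\operatorname{sign}y_j]\ge\sqrt{2/\pi}\;k/(k+2)\ge1/2$ for $k\ge4$. Also $\mathbb E|X_j|\ge\sqrt T/2$, by Khintchine's inequality. By [8],

$$g_j(\tau v_j)\ge\frac{v_jX_j}{48\sqrt T}-\frac{v_j^2}{768}.$$

The right-hand sides are independent, have bounded variance, and have mean at least $1/192-1/384=1/384$. Their sum exceeds $N/500$ with probability $1-o(1)$.

The prior ratio of $s^*$ to $\{h\}$ is $e^{-O(k\ln k)}$, and $k\ln k=o(N)$. So $R(s^*)/R(\{h\})\to\infty$, and the posterior of $h$ is $o(1)$. The method must be valid on this case too. The batch therefore votes with probability at most $0.1+o(1)$.

The batches are independent, given $\xi$. Answer "$N(0,I)$" if at least a quarter of them vote. This test takes polynomial time and succeeds with probability $1-o(1)$, contrary to Assumption 1. QED.

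## CONCLUSIONS

Accurate estimates with vacuous bounds are unavoidable for qualitative search, even when the network is exactly right. On typical cases the cost of a bound is governed by the surprise of the true diseases under the negative findings. It is $n^{\kappa/\ln\kappa}$ for deterministic search and $e^\kappa$ for randomized search, to leading order in the exponent, and neither can be improved in general. Positive findings, which determine the cost of Quickscore, affect only the time needed to evaluate a hypothesis.

These results have limits. They are asymptotic, and I have not tested the methods on QMR-BN. Henrion's test cases were not drawn from his network, so the theorems offer a possible explanation of his observations without establishing it. For methods that use the numerical links, Theorem 5 is conditional and excludes only polynomial time. Whether such methods can achieve $\mathrm{poly}(n)\,e^{o(\kappa)}$ remains open, as does the effect of prior dependences among diseases.

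### References

Bogdanov, A. & Trevisan, L. (2006). Average-case complexity. *Foundations and Trends in Theoretical Computer Science*, 2(1).

Buhai, R.-D., Ding, J. & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Dagum, P. & Luby, M. (1997). An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 93.

Djolonga, J. & Krause, A. (2014). From MAP to marginals: variational inference in Bayesian submodular models. *NIPS*.

Gotovos, A., Hassani, H., Krause, A. & Jegelka, S. (2018). Discrete sampling using semigradient-based product mixtures. *UAI*. arXiv:1807.01808.

Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. *UAI*. arXiv:1304.1511.

Henrion, M. (1991). Search-based methods to bound diagnostic probabilities in very large belief nets. *UAI*. arXiv:1303.5721.

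Jaakkola, T. S. & Jordan, M. I. (1999). Variational probabilistic inference and the QMR-DT network. *Journal of Artificial Intelligence Research*, 10.

Kearns, M. & Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Kelner, J., Koehler, F., Meka, R. & Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29.

Nemhauser, G. L. & Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3.

Nemhauser, G. L., Wolsey, L. A. & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14.

Poole, D. (1993). Average-case analysis of a search algorithm for estimating prior and posterior probabilities in Bayesian networks with extreme probabilities. *IJCAI*.

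Purdom, P. W. (1978). Tree size by partial backtracking. *SIAM Journal on Computing*, 7.
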